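# Noise-Adaptive Minimax Rates for Sparse Linear Isotonic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse linear isotonic model (SLIM), the response depends linearly on unknown increasing transformations of $s$ out of $p$ predictors. For elliptical hidden designs, Chen and Banerjee estimated the normalized coefficients with error $O(s\sqrt{\log p/n})$ when $n\gtrsim s^2\log p$. Under their distributional assumptions, we give a polynomial-time estimator that needs $n\gtrsim s\log p$ and has error of order
$$\sigma\sqrt{\frac{s\log p}{n}}+\sqrt{\frac{\log p}{n}}+\frac{s\log p}{n},$$
where $\sigma\in[0,1]$ is the relative noise level. The radial law is unknown and needs only a finite variance, and the largest eigenvalue of the design is unrestricted. The constants depend only on the smallest eigenvalue and on a ratio of two scales of the response. For $n\gtrsim s^2\log p$ and $s\le\sqrt p$, the bound is minimax optimal at confidence $1-1/p$, at every noise level. We also prove that the dependence on the scale ratio cannot be removed from it.

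## 1 Introduction

With an observed design and noise level $\sigma$, an $s$-sparse regression vector in $\mathbb R^p$ can be estimated from $n$ samples with error of order $\sigma\sqrt{s\log p/n}$. We ask how much of this accuracy survives when each predictor is seen only through an unknown monotone distortion. Chen and Banerjee [5] formalized this setting as the *sparse linear isotonic model* (SLIM),
$$\mathbb E[y\mid \mathbf x]=\langle\tilde\theta,\tilde{\mathbf x}\rangle,\qquad \tilde{\mathbf x}=[f_1(x_1),\dots,f_p(x_p)]^T. \tag{1}$$
Here $\tilde\theta$ is $s$-sparse, the functions $\mathcal F=\{f_j\}$ are unknown and strictly increasing, and each $\tilde x_j$ has mean zero and variance one.

Let $\sigma_y^2=\operatorname{Var}(y)>0$ and $\theta^*=\tilde\theta/\sigma_y$, and let $\lambda$ be the smallest eigenvalue of $\Sigma=\operatorname{Cov}(\tilde{\mathbf x})$. The main result of [5], its Theorem 2, concerns the Kendall's tau Dantzig selector $\check\theta$ for jointly elliptical $(\tilde{\mathbf x},y)$. It states that if $n\ge(24\pi/\lambda)^2s^2\log p$, then with probability at least $1-2/p-p^{-2.5}$,
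$$\|\check\theta-\theta^*\|_2\le\frac{40\pi}{\lambda^{3/2}}\sqrt{\frac{s^2\log p}{n}}. \tag{2}$$

This bound has an extra factor $\sqrt s$, and it does not decrease with the noise. We remove both losses. Define the relative noise level by $\sigma^2=\operatorname{Var}(y-\langle\tilde\theta,\tilde{\mathbf x}\rangle)/\sigma_y^2$. When $n\ge C(s/\lambda+1/\lambda^2)\log p$, our estimator satisfies, with probability at least $1-2p^{-2}$,
$$\|\hat\theta-\theta^*\|_2\le C\left[\frac{\sigma}{\lambda}\sqrt{\frac{s\log p}{n}}+\frac1{\lambda^{3/2}}\left(\sqrt{\frac{\log p}{n}}+\frac{s\log p}{n}\right)\right]. \tag{3}$$
The constant $C$ depends only on a number $\kappa\ge1$ such that
$$\mathbb P(|y|\le\sigma_y/\kappa)\le 1/4. \tag{4}$$
Every law allowed in [5] has a finite $\kappa$. One can take $\kappa=4$ for Gaussian laws, and $\kappa=6$ for Student laws with at least three degrees of freedom.

The result has three main features. First, it gives the rate $\sqrt{s\log p/n}$ from $O(s\log p)$ samples with no sign sub-Gaussian condition, no bound on the largest eigenvalue, and no moment beyond the second. Second, the leading term of (3) is the rate of an oracle that sees the hidden design. Third, in the range $n\gtrsim s^2\log p$ of (2), the whole cost of not knowing $\mathcal F$ is an additive $\sqrt{\log p/n}$, whatever the sparsity. We prove that this cost is unavoidable at the stated confidence. Unlike (2), the bound (3) depends on $\kappa$, and we prove that some such dependence is necessary.

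We write $\|u\|_\Sigma=(u^T\Sigma u)^{1/2}$, $u_T$ for the restriction of $u$ to an index set $T$, and $\mathbb I\{\cdot\}$ for an indicator. From Section 3 on, the sample size is $2n$, which affects only constants. Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

SLIMs descend from additive isotonic models [1], and the estimator of [5] follows rank-based methods for graphical models [12, 19]. Theorem 1 of [5] lowers the sample size in (2) to order $s\log p$. It assumes the sign sub-Gaussian condition of Han and Liu [9], its constant depends on the largest eigenvalue of $\Sigma$, and it leaves the error rate unchanged. Barber and Kolar [2] proved sign sub-Gaussianity for transelliptical laws, with a constant governed by the condition number. Cai and Zhang [4] stated the rate $\sqrt{s\log p/n}$ for Kendall-based regression in Gaussian copula models with bounded condition number.

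The strongest earlier result we know of is due to Zhao [20]. For Gaussian copulas, he shows that the normal-score correlation matrix is entrywise within $O((\log p+\log\log n)/n)$ of the hidden sample correlation matrix. His Corollary 4.1 gives the rate $\sqrt{s\log p/n}$ for $n\gtrsim s\log p$, under a restricted eigenvalue condition alone. That bound does not decrease with $\sigma$, although his comparison may well yield such a refinement in the Gaussian case. His method relies on the known Gaussian marginal and on Gaussian concentration. Neither is available for an unknown, heavy-tailed radial law. On the other hand, [4] and [20] allow an unknown transformation of the response, whereas we use the fact that a SLIM response is observed directly.

Several of our tools are borrowed. Composing one sample's quantile function with another's distribution function is classical [6]. Li and Duan [11] used elliptical symmetry to show that a misspecified link only rescales a regression vector, and Lemma 5 below is a coordinatewise, quantitative relative of their result. Analyzing the gradient at a sparse vector near the target also appears in [20]. We use a smooth version of the penalized Huber loss [7], the framework of [15], and Mendelson's small-ball method [14].

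## 3 Overview of Two-Step Algorithm

We reverse the order of [5] and estimate $\mathcal F$ first. Put $\mathbf z=\sigma_y\tilde{\mathbf x}$, so that
$$y=\langle\theta^*,\mathbf z\rangle+\epsilon,\qquad \mathbb E[\epsilon\mid\mathbf x]=0.$$
Under joint ellipticity, **each $z_j$ has the same distribution as $y$**. The responses therefore reveal the unknown hidden marginal.

Split the data into halves $\{(\mathbf x_i',y_i')\}_{i=1}^n$ and $\{(\mathbf x_i,y_i)\}_{i=1}^n$, and set
$$\delta=\sqrt{3\log p/n},\qquad \eta(u)=4\delta\max\{u,\delta\}^{1/4}.$$
From the first half, compute the empirical distribution functions $\hat F_0$ of $y$ and $\hat F_j$ of $x_j$, and a sample median $\hat m$ of $|y|$. Define
$$\hat Q(v)=\min\{t\ge0:1-\hat F_0(t)\le v\},\qquad \hat u_j(x)=\min\{\hat F_j(x),1-\hat F_j(x)\}.$$
Our estimate of $\sigma_yf_j$ is
$$\hat h_j(x)=\operatorname{sign}\!\big(\hat F_j(x)-\tfrac12\big)\,\hat Q\big(\hat u_j(x)+3\eta(\hat u_j(x))\big). \tag{5}$$
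The shift $3\eta$ pulls the estimate toward zero, so that with high probability it never overshoots. Write $\hat{\mathbf z}=[\hat h_1(x_1),\dots,\hat h_p(x_p)]^T$.

The second step is a robust regression of $y$ on $\hat{\mathbf z}$. To control heavy tails, we keep only the rows in which two *anchor* coordinates are central. For a two-element set $A$, let
$$w^A(\mathbf x)=\mathbb I\{0.1\le\hat F_l(x_l)\le0.9\text{ for both }l\in A\},$$
and solve the convex program
$$\hat\theta^A\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \frac1n\sum_{i=1}^nw^A(\mathbf x_i)\sqrt{\hat m^2\tau^2+(y_i-\langle\theta,\hat{\mathbf z}_i\rangle)^2}+\gamma\hat m\delta\|\theta\|_1. \tag{6}$$
Selecting rows may bias the two anchor coefficients, so we take those from a second run with different anchors.

> **Algorithm 1.** Input: the data and tuning parameters $\tau,\gamma>0$.
>
> 1. Compute $\hat m$ and $\hat h_1,\dots,\hat h_p$ from the first half.
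> 2. Solve (6) on the second half, for $A=\{1,2\}$ and for $A=\{3,4\}$.
> 3. Set $\hat\theta_j=\hat\theta_j^{\{3,4\}}$ for $j\le2$, and $\hat\theta_j=\hat\theta_j^{\{1,2\}}$ for $j\ge3$.
> 4. Return $\hat\theta$ and $\{\hat h_j\}$.

The product $\hat\theta_j\hat h_j$ estimates the additive component $\tilde\theta_jf_j$. As in [5], multiplying $\hat\theta$ by an estimate of $\sigma_y$ gives an estimate of $\tilde\theta$.

## 4 Theoretical Analysis

We work with model (1), with $p\ge8$ and $1\le s\le p$, under the assumptions of [5].

- **(A1)** $\tilde{\mathbf x}$ has the law of $\xi\Sigma^{1/2}\mathbf u$, where $\Sigma$ has unit diagonal, $\mathbf u$ is uniform on the unit sphere, $\xi>0$ is independent of $\mathbf u$, and $\mathbb E\xi^2=p$.
- **(A2)** The smallest eigenvalue $\lambda$ of $\Sigma$ is positive.
- **(A3)** $(\tilde{\mathbf x},y)$ is jointly elliptical.

Rescaling $y$ changes neither $\hat\theta$ nor $\theta^*$, so we take $\sigma_y=1$ in this section. Then $\sigma^2+\|\theta^*\|_\Sigma^2=1$, and hence
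$$\|\theta^*\|_2\le\lambda^{-1/2},\qquad\|\theta^*\|_1\le\sqrt{s/\lambda}. \tag{7}$$
Throughout this section, $c$, $C$, $K$ and their subscripted versions are positive constants depending only on $\kappa$.

A *linear form* is a linear combination of the coordinates of $(\mathbf z,y)$. By (A1)–(A3), this vector is a linear image of a spherically symmetric vector with identity covariance. We use two standard consequences [8].

**Marginals.** Any $d\le4$ uncorrelated linear forms of unit variance have the law of the first $d$ coordinates of $\xi\mathbf u$. Their density is $g_d(\|\cdot\|_2)$, where
$$g_d(t)\propto\mathbb E\big[\xi^{-d}(1-t^2/\xi^2)_+^{(p-d-2)/2}\big]$$
is continuous and nonincreasing on $(0,\infty)$. Integrating out one or two coordinates gives, for indices at most 4,
$$g_d(t)=2\int_0^\infty g_{d+1}\big(\sqrt{t^2+x^2}\big)\,dx,\qquad g_d(t)=2\pi\int_0^\infty x\,g_{d+2}\big(\sqrt{t^2+x^2}\big)\,dx. \tag{8}$$

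**Reflections.** Let $\zeta$ be a linear form of unit variance. Replacing every linear form $X$ by $X-2\,\mathbb E[X\zeta]\,\zeta$ preserves their joint law.

Write $g=g_1$ and $G(t)=\mathbb P(y>t)$. By (8), $g$ is continuously differentiable on $(0,\infty)$, with $-g'(t)=2\pi t\,g_3(t)$. Put
$$\mu(t)=g(t)/t-g'(t).$$

**Lemma 1.** *Let $t>0$, $x\ge0$ and $\varrho=\sqrt{t^2+x^2}$. Then:*

*(a) $t^3g(t)\le3/2$ and $G(t)\le(2g(t))^{2/3}$;*

*(b) $(1+x/t)\,[\,g_2(\varrho)+(t+x)g_3(\varrho)\,]\le2\mu(t)$.*

*Proof.* (a) Monotonicity gives $t^3g(t)/3\le\int_0^\infty r^2g(r)\,dr=1/2$. For any $a>0$, Chebyshev's inequality gives
$$G(t)\le a\,g(t)+G(a)\le a\,g(t)+1/(2a^2).$$
If $G(t)>0$, take $a=G(t)^{-1/2}$.

(b) Monotonicity and (8) give $2x\,g_2(\varrho)\le g(t)$ and $\pi x^2g_3(\varrho)\le g(t)$. Splitting the first integral in (8) at $x=t$ gives
$$g_2(t)\le2t\,g_3(t)+g(t)/(\pi t)=\mu(t)/\pi.$$
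Since $(t+x)^2\le2t^2+2x^2$, the left side of (b) is at most
$$g_2(t)+\frac{g(t)}{2t}+2t\,g_3(t)+\frac{2g(t)}{\pi t}\le2\mu(t).\qquad\blacksquare$$

### 4.1 Estimating $\mathcal F$

Let $F_0$ and $F_j$ be the distribution functions of $y$ and $x_j$. They are continuous, and $F_j=F_0\circ f_j$. We assume $\delta\le1/200$, which the sample size in Theorem 1 will guarantee.

**Lemma 2.** *With probability at least $1-p^{-2}$, the following event $\mathcal E$ holds: for all $0\le j\le p$ and all $x$,*
$$|\hat F_j(x)-F_j(x)|\le\eta\big(\min\{F_j(x),1-F_j(x)\}\big).$$

*Proof.* It suffices to consider $n$ uniform variables on $[0,1]$. Let $N_u$ count those that are at most $u$. Fix $b=2^{-k}\in[\delta,1/2]$ and put $t=n\delta^2b^{-1/2}$, so that $t\le nb$.

By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|N_b-nb|\le\sqrt{2nbt}+t/3\le1.75\sqrt{nbt}.$$
Given $N_b$, the Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $\sup_{u\le b}|N_u-N_bu/b|\le\sqrt{N_bt/2}$, with the same probability. On both events $N_b\le2.75nb$, and so
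$$\sup_{u\le b}|N_u/n-u|\le3\sqrt{bt/n}=3\delta b^{1/4}.$$

For $u\le1/2$, take the smallest such $b\ge\max\{u,\delta\}$. The last bound is then at most $\eta(u)$. The case $u\ge1/2$ is symmetric. The total failure probability is at most $8(p+1)\sum_{k\ge1}p^{-3\cdot2^{k/2}}\le p^{-2}$. $\blacksquare$

On $\mathcal E$, the fraction of the $|y_i'|$ that are at most $1/\kappa$ is no more than $1/4+8\delta$. The fraction that are at most 2 is no less than $3/4-8\delta$. Therefore
$$1/\kappa\le\hat m\le2. \tag{9}$$

**Lemma 3.** *Let $D(t)=\min\{t,\ 8\eta(G(t))/g(t)\}$, with $D(0)=0$. On $\mathcal E$, for every $j$ and $x$, with $z=f_j(x)$,*
$$|\hat h_j(x)|\le\min\{|z|,1/\delta\},\qquad|\hat h_j(x)-z|\le D(|z|).$$

*Proof.* Put $u=G(|z|)$, $\hat u=\hat u_j(x)$, $v=\hat u+3\eta(\hat u)$ and $q=\hat Q(v)$. If two arguments differ by at most $4\delta$, their $\eta$-values differ by a factor of at most $5^{1/4}<3/2$. Since $|\hat u-u|\le\eta(u)\le4\delta$, it follows that
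$$u+\eta(u)\le v\le u+5.5\,\eta(u).$$

We have $1-\hat F_0(|z|)\le u+\eta(u)\le v$, so $q\le|z|$. Likewise $1-\hat F_0(1/\delta)\le\delta^2/2+\eta(0)\le3\eta(0)\le v$, so $q\le1/\delta$.

Next let $u'=G(q)$. Since $1-\hat F_0(q)\le v$, we have $u'\le v+\eta(u')\le u+26\delta$. Thus $\eta(u')\le27^{1/4}\eta(u)\le2.5\,\eta(u)$, and for $z\ne0$,
$$(|z|-q)\,g(|z|)\le u'-u\le8\eta(u).$$

It remains to check the sign. If $\hat F_j(x)-\frac12$ and $z$ have different signs, then $\frac12$ lies between $\hat F_j(x)$ and $F_j(x)$, so $\hat u\ge\frac12-\eta(\frac12)$. This gives $v\ge\frac12+\eta(\frac12)\ge1-\hat F_0(0)$, and hence $q=0$. In every case $\hat h_j(x)=\operatorname{sign}(z)\,q$. $\blacksquare$

**Remark.** Lemmas 1(a) and 3 give a statistical guarantee for $\mathcal F$, which [5] does not provide. Restore the scale and let $\alpha\ge\delta$. On $\mathcal E$, for all $j$ and all $x$ with $\alpha\le F_j(x)\le1-\alpha$,
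$$|\hat h_j(x)-\sigma_yf_j(x)|\le64\,\sigma_y\,\alpha^{-5/4}\sqrt{3\log p/n}.$$

For the rest of this section, we condition on a first half for which $\mathcal E$ holds. We fix $A$ and write $w=w^A(\mathbf x)$ and $\Delta=\hat{\mathbf z}-\mathbf z$. Note that $w$ is a function of $\mathbf z_A$, and $\Delta_k$ is a function of $z_k$. The next lemma shows that two anchors are enough to control the errors in the tails.

**Lemma 4.** *We have $\mathbb P(w=1)\ge1/2$, and $\mathbb E[w|\Delta_k|]\le C\delta$ for every $k$. If $k\notin A$ and $\zeta$ is a linear form of unit variance, then*
$$\mathbb E[w|\zeta\Delta_k|]\le C\delta/\sqrt\lambda.$$

*Proof.* On $\mathcal E$ we have $|\hat F_l-F_l|\le1/40$. So $w=1$ whenever $F_l(x_l)\in[1/8,7/8]$ for both anchors, which proves the first claim. Conversely, $w=1$ forces $G(|z_l|)\ge3/40$ for $l\in A$. By Chebyshev's inequality,
$$w\le w_0:=\mathbb I\{|z_l|\le3\text{ for both }l\in A\}.$$

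*Step 1: density bounds.* Let $\nu_0$ and $\nu_1$ be the densities of the measures $B\mapsto\mathbb E[w_0\mathbb I\{z_k\in B\}]$ and $B\mapsto\mathbb E[w_0|\zeta|\mathbb I\{z_k\in B\}]$. Both are even. We claim that for $t>0$,
$$\nu_0(t)\le48\,\mu(t),\qquad\text{and if }k\notin A,\quad\nu_1(t)\le288\,\mu(t)/\sqrt\lambda. \tag{10}$$

Choose an anchor $l\ne k$ and write $z_l=\rho z_k+\bar\rho\zeta_2$, where $\zeta_2$ has unit variance and is uncorrelated with $z_k$. Regressing one coordinate on others leaves variance at least $\lambda$, so $\bar\rho\ge\sqrt\lambda$. Given $z_k=t$, the constraint $|z_l|\le3$ puts $\zeta_2$ in an interval $I_t$ of length $6/\bar\rho$.

Suppose first that $t\le12$. Then $\nu_0(t)\le g(t)\le12\mu(t)$. For $\nu_1$, extend $(z_k,\zeta_2)$ to an orthonormal triple $(z_k,\zeta_2,\zeta_3)$ whose span contains $\zeta$. With $x=|\zeta_2|$ and $\varrho=\sqrt{t^2+x^2}$, we have $|\zeta|\le t+x+|\zeta_3|$. Integrating this bound against $g_3$ over $\zeta_3$, and using (8) and Lemma 1(b), gives
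$$(t+x)g_2(\varrho)+g(\varrho)/\pi\le3t\mu(t).$$
Integrating over $I_t$ then gives $\nu_1(t)\le216\mu(t)/\sqrt\lambda$.

Now suppose that $t>12$. If $|\rho|\le1/2$, then $|I_t|\le7$. Otherwise every $\zeta_2\in I_t$ satisfies $\bar\rho|\zeta_2|\ge t/2-3\ge t/4$. In both cases,
$$|I_t|\le24(1+|\zeta_2|/t)\qquad\text{for all }\zeta_2\in I_t. \tag{11}$$
By Lemma 1(b), the joint density of $(z_k,\zeta_2)$ is therefore at most $48\mu(t)/|I_t|$ on $\{t\}\times I_t$. This proves the bound on $\nu_0$.

For $\nu_1$, let $l'$ be the other anchor. Orthonormalize $(z_k,z_l,z_{l'},\zeta)$ to get $(z_k,\zeta_2,\zeta_3,\zeta_4)$, completing the system arbitrarily if $\zeta$ is in the span of the first three. Given $z_k=t$ and $\zeta_2$, the constraint $|z_{l'}|\le3$ puts $\zeta_3$ in an interval of length at most $6/\sqrt\lambda$. So $(\zeta_2,\zeta_3)$ lies in a region of area at most $6|I_t|/\sqrt\lambda$.

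Put $x=(\zeta_2^2+\zeta_3^2)^{1/2}$ and $\varrho=\sqrt{t^2+x^2}$, so that $|\zeta|\le t+x+|\zeta_4|$. Integrating this bound against $g_4$ over $\zeta_4$ gives $(t+x)g_3(\varrho)+g_2(\varrho)/\pi$. By Lemma 1(b) and (11), this is at most $48\mu(t)/|I_t|$ throughout the region. This proves (10).

*Step 2: integration.* Let $G(t_0)=1/4$. Then $t_0\ge1/\kappa$, and $g(t_0)\ge1/16$ by Lemma 1(a). On $[0,t_0]$ we have $D\le512\delta$, so the event $|z_k|\le t_0$ contributes at most $512\delta$ to either expectation. By Lemma 3 and (10), it remains to show that $\int_{t_0}^\infty D\mu\le C\delta$.

Choose $t_*>t_0$ with $g(t_*)=\delta^{3/2}$. On $[t_0,t_*]$ we have $\max\{G,\delta\}\le(2g)^{2/3}$, so $D\le36\,\delta g^{-5/6}$. Using $t^3g(t)\le3/2$,
$$\int_{t_0}^{t_*}D\mu\le36\delta\left(\int_{t_0}^\infty\frac{g(t)^{1/6}}t\,dt+6g(t_0)^{1/6}\right)\le324\sqrt\kappa\,\delta.$$
Beyond $t_*$ we use $D(t)\le t$, integration by parts and Lemma 1(a):
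$$\int_{t_*}^\infty D\mu\le2G(t_*)+t_*g(t_*)\le C\,g(t_*)^{2/3}=C\delta.\qquad\blacksquare$$

### 4.2 Estimating $\tilde\theta$

**Theorem 1.** *There are constants $\gamma$ and $C$, depending only on $\kappa$, with the following property. Assume (1), (A1)–(A3) and (4), and let $\tilde\theta$ be $s$-sparse. If*
$$n\ge C\left(\frac s\lambda+\frac1{\lambda^2}\right)\log p\qquad\text{and}\qquad\tau\ge\sigma+\|\theta^*\|_1\delta,$$
*then with probability at least $1-2p^{-2}$, the output of Algorithm 1 satisfies*
$$\left\|\hat\theta-\frac{\tilde\theta}{\sigma_y}\right\|_2\le\frac C\lambda\big(\tau\sqrt s+\|\theta^*\|_2\big)\sqrt{\frac{\log p}n}. \tag{12}$$

By (7), the choice $\tau=\sigma+\sqrt{s/\lambda}\,\delta$ gives (3). The choice $\tau=2$ is also admissible. It needs no knowledge of $\sigma$, $s$ or $\lambda$, and it already improves (2) by a factor of order $\sqrt s$.

The difficulty is that the perturbation $\langle\theta^*,\Delta\rangle$ is only known to be of order $\|\theta^*\|_1\delta$. Treating it as an arbitrary bias would lose the dependence on $\sigma$. We show instead that its effect on a coefficient outside $A$ is essentially a small relative change.

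Let $T=\operatorname{supp}(\theta^*)\cup A$ and $M=\sqrt{3s/\lambda}$. Since $|T|\le3s$,
$$\|u_T\|_1\le M\|u\|_\Sigma\qquad\text{for all }u\in\mathbb R^p. \tag{13}$$
The sample size condition lets us assume that $M\delta$ and $\delta/\lambda$ are below any given constant depending on $\kappa$. Define the cone
$$\mathcal C=\{u:\|u\|_1\le5M\|u\|_\Sigma\}.$$
For nonzero $u\in\mathcal C$, condition (4) gives $\mathbb P(|\langle u,\mathbf z\rangle|\le\|u\|_\Sigma/\kappa)\le1/4$. Lemma 4 and Markov's inequality give
$$\mathbb P\big(w=1,\ |\langle u,\Delta\rangle|>\|u\|_\Sigma/(2\kappa)\big)\le CM\delta\le1/8.$$
Since $\mathbb P(w=1)\ge1/2$, we obtain
$$\mathbb P\big(w=1,\ |\langle u,\hat{\mathbf z}\rangle|\ge\|u\|_\Sigma/(2\kappa)\big)\ge1/8\qquad(u\in\mathcal C). \tag{14}$$

Let $\ell(r)=\sqrt{\hat m^2\tau^2+r^2}$ and $\psi=\ell'$. By (9),
$$|r|\le\ell(r)\le|r|+2\tau,\qquad|\psi|\le1,\qquad0<\psi'\le\kappa/\tau.$$
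Moreover, for any constant $K$ there is a constant $c$ such that $\psi'(r)\ge c/\tau$ whenever $|r|\le(K+1)\tau$. Let $\mathcal L(\theta)=\mathbb E[w\,\ell(y-\langle\theta,\hat{\mathbf z}\rangle)]$, and let $\mathcal L_n$ be its empirical version on the second half.

The proof of Theorem 1 rests on one population lemma and one sample lemma, both under the hypotheses of the theorem.

**Lemma 5.** *The function $\mathcal L$ has a minimizer $\bar\theta$ among vectors supported on $T$. With $R=y-\langle\bar\theta,\hat{\mathbf z}\rangle$ and $b=\mathbb E[w\psi(R)\mathbf z]$:*

*(a) $\mathbb P(w=1,\ |R|>K\tau)\le1/16$ for a constant $K$;*

*(b) $|\langle b,u\rangle|\le CM\delta\|u\|_\Sigma$ for all $u\in\mathbb R^p$;*

*(c) $\|(\bar\theta-\theta^*)_{A^c}\|_2\le C\lambda^{-1}\delta\,(\tau\sqrt s+\|\theta^*\|_2)$.*

*Proof.* Vectors supported on $T$ lie in $\mathcal C$. By (14), $\mathcal L$ is coercive on them, so a minimizer exists.

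(a) By Lemma 4 and the condition on $\tau$,
$$\mathbb E[w|R|]\le\mathcal L(\bar\theta)\le\mathcal L(\theta^*)\le2\tau+\sigma+C\delta\|\theta^*\|_1\le C\tau.$$
Markov's inequality gives the claim.

(b) Stationarity gives $\mathbb E[w\psi(R)\hat z_j]=0$ for $j\in T$. So Lemma 4 implies
$$\|b_T\|_\infty\le C\delta. \tag{15}$$
Project $\langle u,\mathbf z\rangle$ onto the span of $\mathbf z_T$, and write $\langle u,\mathbf z\rangle=\langle u',\mathbf z\rangle+e$. Here $u'$ is supported on $T$, $\|u'\|_\Sigma\le\|u\|_\Sigma$, and $e$ is uncorrelated with $\mathbf z_T$ and $\epsilon$.

If $e\ne0$, the reflection along $e$ changes its sign and fixes $(\mathbf z_T,\epsilon)$. It therefore fixes $w$ and $R$, so $\mathbb E[w\psi(R)e]=0$. Thus $\langle b,u\rangle=\langle b,u'\rangle$, and (b) follows from (13) and (15).

(c) Put $v=\bar\theta-\theta^*$ and $\Omega=(\Sigma_{TT})^{-1}$. Fix $k\in T\setminus A$, and define
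$$\omega=\sqrt{\Omega_{kk}}\le\lambda^{-1/2},\qquad\zeta=(\Omega\mathbf z_T)_k/\omega.$$
The form $\zeta$ has unit variance and $\mathbb E[\zeta z_k]=1/\omega$. It is uncorrelated with $\epsilon$ and with $z_j$ for $j\in T\setminus\{k\}$.

Denote the reflection along $\zeta$ by a prime. It sends $z_k$ to $z_k-2\zeta/\omega$, and it fixes $\epsilon$ and the other coordinates in $T$. Because $k\notin A$, it also fixes $w$. Since $R=\epsilon-\langle v,\mathbf z\rangle-\langle\bar\theta,\Delta\rangle$,
$$R-R'=-2v_k\zeta/\omega-\bar\theta_k(\Delta_k-\Delta_k').$$
Let $\Psi\in(0,\kappa/\tau]$ be the average of $\psi'$ over the segment between $R$ and $R'$. Invariance under the reflection gives
$$\frac{(\Omega b_T)_k}{\omega}=\mathbb E[w\zeta\psi(R)]=\tfrac12\mathbb E\big[w\zeta(\psi(R)-\psi(R'))\big]=\tfrac12\mathbb E\big[w\zeta\Psi\cdot(R-R')\big].$$
Substituting for $R-R'$, we obtain the identity
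$$v_k\,\mathbb E[w\Psi\zeta^2]=-(\Omega b_T)_k-\tfrac12\,\omega\,\bar\theta_k\,\mathbb E\big[w\Psi\zeta(\Delta_k-\Delta_k')\big]. \tag{16}$$

Consider the event on which $w=1$, $|\zeta|>1/\kappa$ and $|R|,|R'|\le K\tau$. By (4) and part (a), its probability is at least $\frac12-\frac14-\frac2{16}=\frac18$. On it $\Psi\ge c/\tau$, so $\mathbb E[w\Psi\zeta^2]\ge c/\tau$ after decreasing $c$. By reflection and Lemma 4,
$$\mathbb E[w|\zeta\Delta_k'|]=\mathbb E[w|\zeta\Delta_k|]\le C\delta/\sqrt\lambda.$$
So (16) yields
$$|v_k|\le C\tau\,|(\Omega b_T)_k|+C(\delta/\lambda)\,|\bar\theta_k|.$$

By (15), $\|\Omega b_T\|_2\le C\sqrt s\,\delta/\lambda$. Taking the Euclidean norm over $k\in T\setminus A$ gives
$$\|v_{A^c}\|_2\le C(\delta/\lambda)\big(\tau\sqrt s+\|\theta^*\|_2+\|v_{A^c}\|_2\big).$$
Since $\delta/\lambda$ is small, the last term can be absorbed on the left. $\blacksquare$

**Lemma 6.** *Let $B(u)=\mathcal L_n(\bar\theta+u)-\mathcal L_n(\bar\theta)-\langle\nabla\mathcal L_n(\bar\theta),u\rangle$. With probability at least $1-2p^{-3}$ over the second half:*

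*(a) $|\langle\nabla\mathcal L_n(\bar\theta),u\rangle|\le C_1\delta\,(\|u\|_1+M\|u\|_\Sigma)$ for all $u$;*

*(b) $B(u)\ge c_1\|u\|_\Sigma^2/\tau$ for all $u\in\mathcal C$ with $\|u\|_\Sigma\le\tau$.*

*Proof.* Let $\mathbb E_n$ denote the average over the second half.

(a) We have
$$-\nabla\mathcal L_n(\bar\theta)=(\mathbb E_n-\mathbb E)[w\psi(R)\hat{\mathbf z}]+\mathbb E[w\psi(R)\Delta]+b.$$
By Lemma 3, $|\hat z_j|\le1/\delta$ and $\mathbb E\hat z_j^2\le1$. Bernstein's inequality and a union bound show that the first term has sup norm at most $3\delta$, with probability at least $1-2p^{-4}\ge1-p^{-3}$. Lemma 4 bounds the second term, and Lemma 5(b) bounds the third.

(b) Put $\chi=w\,\mathbb I\{|R|\le K\tau\}$ and $\phi(a)=\min\{a^2,1\}$. The quantity $\ell(R-a)-\ell(R)+\psi(R)a$ is nonnegative. When $|R|\le K\tau$, it is at least $c\min\{a^2,\tau^2\}/\tau$. So for $0<\|u\|_\Sigma\le\tau$,
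$$B(u)\ge\frac c\tau\|u\|_\Sigma^2\ \mathbb E_n\Big[\chi\,\phi\big(\langle u,\hat{\mathbf z}\rangle/\|u\|_\Sigma\big)\Big].$$

Let $U=\{u\in\mathcal C:\|u\|_\Sigma=1\}$. By (14) and Lemma 5(a), $\mathbb E[\chi\phi(\langle u,\hat{\mathbf z}\rangle)]\ge1/(64\kappa^2)$ on $U$. The function $\phi$ is 2-Lipschitz. With independent random signs $\varsigma_i$, symmetrization, contraction and the maximal form of Bernstein's inequality [3] give
$$\mathbb E\sup_{u\in U}(\mathbb E-\mathbb E_n)\big[\chi\phi(\langle u,\hat{\mathbf z}\rangle)\big]\le20M\,\mathbb E\Big\|\frac1n\sum_{i}\varsigma_i\hat{\mathbf z}_i\Big\|_\infty\le CM\left(\sqrt{\frac{\log p}n}+\frac{\log p}{n\delta}\right)\le CM\delta.$$
By the bounded differences inequality, the supremum exceeds its mean by more than $\delta$ with probability at most $e^{-2n\delta^2}=p^{-6}$. We may assume $CM\delta+\delta\le1/(128\kappa^2)$, and (b) follows. $\blacksquare$

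*Proof of Theorem 1.* Take $\gamma=2\kappa C_1$, so that $\gamma\hat m\ge2C_1$ by (9). Work on the event of Lemma 6.

Suppose the objective in (6) is no larger at $\bar\theta+u$ than at $\bar\theta$. Since $\bar\theta$ is supported on $T$, we have $\|\bar\theta\|_1-\|\bar\theta+u\|_1\le2\|u_T\|_1-\|u\|_1$. Together with Lemma 6(a) and (13), this gives
$$0\le B(u)\le\tfrac12\gamma\hat m\delta\,\big(5M\|u\|_\Sigma-\|u\|_1\big).$$
Hence $u\in\mathcal C$. If also $\|u\|_\Sigma\le\tau$, then Lemma 6(b) gives
$$\|u\|_\Sigma\le(5\gamma/c_1)\,M\delta\,\tau<\tau. \tag{17}$$

By convexity, this argument applies to $u=t(\hat\theta^A-\bar\theta)$ for every $t\in[0,1]$. By (17), no such $u$ has $\|u\|_\Sigma=\tau$. So $\|\hat\theta^A-\bar\theta\|_\Sigma<\tau$, and (17) holds at $t=1$. Therefore
$$\|\hat\theta^A-\bar\theta\|_2\le C\tau\sqrt s\,\delta/\lambda.$$

Adding Lemma 5(c) bounds $\|(\hat\theta^A-\theta^*)_{A^c}\|_2$ by the right side of (12). Algorithm 1 takes each coordinate from a run in which it is not an anchor, so (12) follows. The failure probability is at most $p^{-2}+4p^{-3}\le2p^{-2}$. $\blacksquare$

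**Remark (unknown noise level).** Lepski's method [10] attains (3) without knowing $\sigma$. It uses $\kappa$, and also $s$ and $\lambda$, as the tuning in [5] does. Let $r(\tau)$ be the right side of (12) with $\|\theta^*\|_2$ replaced by $\lambda^{-1/2}$. Compute $\hat\theta_\tau$ for $\tau=2,1,\frac12,\dots$, stopping at the first value that is at most $s^{-1/2}$. Select the smallest grid point $\hat\tau$ such that $\|\hat\theta_{\hat\tau}-\hat\theta_\tau\|_2\le2r(\tau)$ for all larger grid points $\tau$.

Let $\tau_*$ be the smallest grid point that is at least $\sigma+\sqrt{s/\lambda}\,\delta$. The grid has at most $p/2$ points, so with probability at least $1-1/p$, (12) holds at all grid points $\tau\ge\tau_*$. Then $\hat\tau\le\tau_*$, and the error is at most $3r(\tau_*)$. Since $\tau_*\le2(\sigma+\sqrt{s/\lambda}\,\delta)+s^{-1/2}$, this gives (3).

**Remark (large $\kappa$).** When (2) applies, one can project $\hat\theta$ onto the Euclidean ball around $\check\theta$ whose radius is the right side of (2). On the event (2), this ball contains $\theta^*$. The projected estimator therefore keeps our bound, and its error is also at most twice the bound in (2), whatever the value of $\kappa$.

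## 5 Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $p\ge8$, $3\le s\le p$, $n\ge s\log p$ and $\sigma_0\in[0,1]$, and let $\hat\theta$ be any estimator based on $2n$ observations.*

*(a) There is an $s$-sparse SLIM with Gaussian $(\tilde{\mathbf x},y)$, $\Sigma=I$ and $\sigma\le\sigma_0$ under which, with probability greater than $1/p$,*
$$\|\hat\theta-\theta^*\|_2\ge c\left(\sigma_0\sqrt{\frac{s\log(ep/s)}n}+\sqrt{\frac{\log p}n}\right).$$

*(b) There is an $s$-sparse SLIM satisfying (A1)–(A3), with $\Sigma=I$ and $\sigma=0$, under which, with probability at least $1/5$,*
$$\|\hat\theta-\theta^*\|_2\ge c\sqrt{\frac{s\log(ep/s)}n}.$$

For fixed $\lambda$, fixed $\kappa\ge4$ and $s\le\sqrt p$, part (a) matches (3) whenever $n\gtrsim\min\{s,\sigma^{-2}\}\,s\log p$. This includes the range $n\gtrsim s^2\log p$ at every noise level. Part (b), with $p=s^2$ large and $n\ge s^2\log p$, shows that no estimator satisfies (3) with a constant independent of $\kappa$.

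*Proof.* There is a set $\mathcal V$ of $(s-2)$-sparse unit vectors in $\mathbb R^{p-2}$, with pairwise distances at least $1/2$, such that
$$|\mathcal V|\ge4\qquad\text{and}\qquad\log|\mathcal V|\gtrsim s\log(ep/s).$$
This follows from the sparse Varshamov–Gilbert lemma [17], with coordinate vectors used in the small cases. Let $\beta^2=c's\log(ep/s)/n\le c'$, for a small absolute constant $c'$.

We use Fano's inequality [18] in the following form. If the data laws indexed by $\mathcal V$ are all within Kullback–Leibler divergence $\frac14\log|\mathcal V|$ of one reference law, then every test has average error probability at least $1/4$.

(a) It suffices to prove the bound for each term separately. The first is the usual regression bound [16]. For $\sigma_0>0$, let $\sigma=\sigma_0/2$, $\mathbf x=\tilde{\mathbf x}\sim N(0,I)$, and let the noise be independent $N(0,\sigma^2)$. For $v\in\mathcal V$, take $\theta_v=(a,a,\sigma\beta v)$ with $2a^2=1-\sigma^2-\sigma^2\beta^2$, so that $\sigma_y=1$. Each data law has divergence $n\beta^2$ from the law with $v$ replaced by 0. So for some $v$, the error is at least $\sigma\beta/4$ with probability at least $1/4$.

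For the second term, let $y=x_1+x_2$. The predictors are independent centered Gaussians, with
$$\operatorname{Var}(x_1)=\frac{1+\alpha}2,\qquad\operatorname{Var}(x_2)=\frac{1-\alpha}2,$$
and all other variances equal to 1. This is a noiseless SLIM with linear $f_j$ and
$$\theta^*=\Big(\sqrt{(1+\alpha)/2},\ \sqrt{(1-\alpha)/2},\ 0,\dots,0\Big).$$
Compare $\alpha=\alpha_1:=\sqrt{\log p/(8n)}$ with $\alpha=0$. The two parameters are at least $\alpha_1/3$ apart. The divergence between the data laws is $-n\log(1-\alpha_1^2)\le\frac14\log p$. By the Bretagnolle–Huber inequality [18], every test errs under one of the two laws with probability at least $\frac14p^{-1/4}>1/p$.

(b) Let $Z\sim N(0,I_p)$, $\theta_v=(1,1,\beta v)/\sqrt{2+\beta^2}$ and $Z_0=\langle\theta_v,Z\rangle$. We first show that the signs of $Z_0,\dots,Z_p$ carry little information about $v$. We then build SLIMs whose data reveal almost nothing else.

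*Information in the signs.* Reveal $Z_3,\dots,Z_p$ as well, and put $t=\beta\langle v,(Z_3,\dots,Z_p)\rangle\sim N(0,\beta^2)$. Given these coordinates, the signs of $(Z_0,Z_1,Z_2)$ have a law $\pi_t$ on eight cells.

In the two cells where $Z_0$ disagrees in sign with both $Z_1$ and $Z_2$, we have $\pi_t\le t^2$. In the other six, $\pi_0\ge1/8$ and $|\pi_t-\pi_0|\le|t|$. For the reference law $\bar\pi=(1-\beta^2)\pi_0+\beta^2/8$, it follows that
$$\mathrm{KL}(\pi_t\,\|\,\bar\pi)\le\chi^2(\pi_t\,\|\,\bar\pi)\le48(|t|+\beta^2)^2+16(t^2+\beta^2)^2/\beta^2.$$
The right side has expectation $O(\beta^2)$. By Fano's inequality, every randomized estimator based on $2n$ sign vectors has error at least $\beta/8$ with average probability at least $1/4$.

*Hiding the magnitudes.* Fix a large integer $H$. Let $\tilde{\mathbf x}=rZ$ and $y=rZ_0$, where
$$\log r=r_0+4HJ+W.$$
Here $J$ is uniform on $\{1,\dots,H\}$, $W$ is uniform on $[0,H]$, and $J,W,Z$ are independent. The constant $r_0$ is chosen so that $\mathbb Er^2=1$.

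Draw independent variables $B_{jk}$, uniform on $[0,H]$, for $j\le p$ and $k\le H$. Let $f_j^{-1}$ be an odd increasing bijection of $\mathbb R$ with
$$f_j^{-1}(a)=e^{B_{jk}}a\qquad\text{whenever }\log|a|-r_0-4Hk\in[-H/2,\,3H/2].$$
Such a function exists because the images of these ranges are disjoint and in the same order. Each pair $(v,B)$ defines a SLIM satisfying (A1)–(A3), with $\Sigma=I$, $\sigma=0$ and $\theta^*=\theta_v$.

As $H\to\infty$, with probability tending to one, the $J_i$ are distinct and $|\log|Z_{ij}||\le\sqrt H$ for all $i\le2n$ and $0\le j\le p$. On this event, the data are a fixed function of the signs, the $J_i$, and the quantities
$$\log|y_i|-r_0-4HJ_i=W_i+\log|Z_{i0}|,\qquad\log|x_{ij}/y_i|=B_{jJ_i}+\log|Z_{ij}/Z_{i0}|.$$
Given all the $Z_{ij}$ and $J_i$, these are $2n(p+1)$ independent uniform variables on $[0,H]$, each shifted by at most $2\sqrt H$. Deleting the shifts changes their joint law by at most $4n(p+1)/\sqrt H$ in total variation.

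So, after averaging over $B$, the data can be simulated from the signs alone, without knowing $v$, up to a total variation error that tends to zero. For large $H$, the error of $\hat\theta$ is thus at least $\beta/8$ with probability at least $1/5$, on average over $(v,B)$. The same then holds for some fixed $(v,B)$. $\blacksquare$

## 6 Conclusions

In an elliptical SLIM, the response reveals the hidden marginal law, and reflection symmetry keeps the errors in the estimated transformations from accumulating across coefficients. These two facts give an estimator that works from $O(s\log p)$ samples. For $n\gtrsim s^2\log p$, it attains the oracle rate up to an unavoidable additive term $\sqrt{\log p/n}$.

Two questions remain open. We do not know whether the term $s\log p/n$ is needed when $n\ll\min\{s,\sigma^{-2}\}\,s\log p$. We also do not know whether the noise-independent rate $\sqrt{s\log p/n}$ can be attained uniformly in $\kappa$ when the largest eigenvalue is unrestricted. Our results are theoretical, and the numerical constants in Algorithm 1 were chosen to simplify the proofs.
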